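# OPTIMAL CONGESTION BOUNDS FOR CONCENTRATED METROPOLIS–HASTINGS DYNAMICS

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider the Metropolis–Hastings dynamics at temperature $T$ on $n$ states, with a symmetric proposal and an energy having a unique minimizer. Join each pair of states by a path of lowest elevation, and let $b$ be the largest number of these paths through one edge. Let $m$ be the least total elevation gain, and $\kappa$ the product of the smallest positive proposal probability and the smallest acceptance factor. François bounded the relaxation time by a multiple of the square of $b\,\mathrm e^{m/T}/\kappa$, at temperatures which guarantee the minimizer a probability above 0.702. We remove the square, without introducing the lengths of the paths. If the minimizer has probability at least $2/n$, the relaxation time is at most $56\,b\,\mathrm e^{m/T}/\kappa$ and the mixing time is $O(b\log(2b)\,\mathrm e^{m/T}/\kappa)$. Examples show that both orders, including the logarithm, are optimal for all large $b$, all $\kappa\le 1/8$ and all values of $m/T$. For the wider class of paths allowed by François, we bound the relaxation time by $O((b/\kappa)^2\mathrm e^{m/T})$ and show that this remaining square is necessary.

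*Keywords:* Metropolis–Hastings dynamics; eigenvalues; canonical paths; effective resistance; hitting time; minimization

*2020 Mathematics Subject Classification:* Primary 60J10; 65C05. Secondary 15A42

## 1. Introduction

Let $H$ be a non-negative function on a set $E$ of $n\ge2$ states, vanishing at a single state $i_*$. One way to find $i_*$ is to run a Metropolis–Hastings chain whose stationary law is the Gibbs distribution

$$\pi(i)=\frac{\mathrm e^{-H(i)/T}}{Z},\qquad Z=\sum_{j\in E}\mathrm e^{-H(j)/T}.\tag{1}$$

François [6] proposed to fix a confidence level $\alpha$, to choose the temperature so that $\pi(i_*)\ge\alpha$, and to estimate the convergence rate at that temperature.

The classical estimates [8, 9] route a path between every two states. They multiply three quantities: the number of paths through an edge, the length of the paths, and an exponential of the energy barrier. The estimate of [6] needs no path length and controls both ends of the spectrum. In exchange, it squares the other two quantities and requires $\alpha$ to exceed about 0.701. The case of lower confidence levels is left open there.

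This article determines how far that estimate can be improved. For paths of lowest elevation, neither the length nor the square is needed, and the confidence level can be lowered to $2/n$. We also find the worst-case order of the number of steps needed from an arbitrary initial state. It is larger than the worst-case relaxation time by the logarithm of the number of paths through an edge.

Section 2 fixes the notation and describes the results. The upper bounds are proved in Section 3, and the matching examples are constructed in Section 4. Section 5 discusses the scope of the estimates.

## 2. Background and presentation of the main results

### 2.1. Previous results

Let $Q=(q(i,j))$ be a symmetric irreducible transition matrix on $E$ with zero diagonal. The pairs with $q(i,j)>0$ are the edges of a simple connected graph. Given $F:(0,1]\to(0,1]$, the Metropolis–Hastings matrix $P=(p(i,j))$ is defined off the diagonal by

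$$a(i,j):=\pi(i)p(i,j)=q(i,j)\,F\!\left(\frac{\pi(i)\wedge\pi(j)}{\pi(i)\vee\pi(j)}\right)(\pi(i)\wedge\pi(j)).\tag{2}$$

Let $q_*$ be the smallest positive entry of $Q$. Put $\kappa=q_*\min F$, the minimum being over the ratios that occur. On every edge,

$$\kappa\,(\pi(i)\wedge\pi(j))\le a(i,j)\le q(i,j)\,(\pi(i)\wedge\pi(j)).\tag{3}$$

The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and $\rho=\max\{\lambda_2,|\lambda_n|\}$. The *relaxation time* is $1/(1-\rho)$. For an edge $e=\{i,j\}$, write $|\nabla_ef|=|f(i)-f(j)|$. Then $1-\lambda_2$ is the minimum of $\mathcal E(f)/\operatorname{var}_\pi(f)$ over non-constant $f$, where $\mathcal E(f)=\sum_ea(e)|\nabla_ef|^2$.

Let $\tau$ be the hitting time of $i_*$, and set

$$t_*=\max_i\mathrm E_i[\tau],\qquad t_{\rm mix}=\min\Big\{N:\max_i\|P^N(i,\cdot)-\pi\|_{TV}\le\tfrac14\Big\}.$$

After $k\,t_{\rm mix}$ steps, the chain is at $i_*$ with probability at least $\pi(i_*)-2^{-k}$.

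The *elevation* of a path is the maximum of $H$ on it. Let $H_{ij}$ be the lowest elevation of a path from $i$ to $j$, with $H_{ii}=H(i)$. Since $H_{ij}\le H_{ii_*}\vee H_{ji_*}$, the *least total elevation gain* is

$$m=\max_{i,j}\{H_{ij}-H(i)-H(j)\}=\max_i\{H_{ii_*}-H(i)\}.\tag{4}$$

A *path system* $\Gamma$ consists of one self-avoiding path $\gamma_{ij}$ for each unordered pair of distinct states. We call it *lowest* if each $\gamma_{ij}$ has elevation $H_{ij}$. Following [6], we call it *admissible* if each $\gamma_{ij}$ has elevation at most $m+H(i)+H(j)$. Lowest systems always exist, and they are admissible. Let $b_\Gamma$ be the largest number of paths through an edge, and $\gamma_\Gamma$ the largest length of a path. Write

$$K=\kappa/b_\Gamma,\qquad\theta=\mathrm e^{m/T}.\tag{5}$$

The Poincaré method of Holley and Stroock [8], Diaconis and Stroock [4] and Ingrassia [9] gives, for admissible systems,

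$$1-\lambda_2\ge\frac{ZK}{\gamma_\Gamma\,\theta}.\tag{6}$$

Here $Z=1/\pi(i_*)$ is bounded once the confidence level is fixed. Refinements of the method use multicommodity flows or weighted lengths [14, 15]. The bound of [9] on $\rho$ holds below a temperature that depends on the smallest non-zero energy difference along an edge.

Theorem 4.1 of [6] avoids this restriction and the factor $\gamma_\Gamma$. For $\alpha$ above a threshold close to 0.701, and under a condition on $T$ that ensures $\pi(i_*)\ge\alpha$, it states that

$$1-\rho^2\ge c_\alpha^2\,\frac{K^2}{\theta^2},\qquad c_\alpha=\frac{1-\sqrt{1-\alpha}\,(1+\sqrt\alpha)}{\alpha}.\tag{7}$$

The square comes from a Cheeger argument, as in the general isoperimetric bounds on $\rho$ of [11]. The competition between length factors and squares has been studied for simple random walks in [7, 12].

### 2.2. Main results

Let $\Gamma$ be a lowest system, and assume that $\pi(i_*)\ge2/n$. Our first result (Theorem 3.1) is

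$$1-\rho\ge\frac{K}{56\,\theta}.\tag{8}$$

The bound on $\lambda_2$ that enters (8) holds at every temperature. The bound on $\lambda_n$ does not involve $m$.

Under the same assumptions, our second result (Theorem 3.2 and Corollary 3.1) is

$$\max\{t_*,t_{\rm mix}\}\le252\,(15+\log b_\Gamma)\,\frac{\theta}{K}.\tag{9}$$

The usual passage from eigenvalues to total variation costs a factor $\log(1/\min\pi)$, which is unbounded at low temperature. In (9), that factor is replaced by $\log b_\Gamma$.

Neither (8) nor (9) can be improved by more than an absolute constant, as a function of $\kappa\le1/8$, of $\theta$, and of an upper bound $b\ge1600$ on $b_\Gamma$ (Theorem 4.1). This remains so when $\pi(i_*)$ is required to be close to 1.

For systems that are only admissible, the answer is different. If $\pi(i_*)\ge2/n$, then $1-\rho\ge K^2/(56\,\theta)$ by Theorems 3.1 and 3.3. This order is attained for large $\theta$ (Theorem 4.2). Thus the square on $\theta$ in (7) is never needed, whereas the square on $K$ is needed because the paths are allowed to climb higher than necessary.

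## 3. Geometric inequalities for the Metropolis–Hastings dynamics

Throughout this section, $b=b_\Gamma$. For $V\subset E$, let $D_V(f)=\sum_{e\subset V}|\nabla_ef|^2$. Standard facts on electrical networks are taken from [1, 10].

### 3.1. The two ends of the spectrum

**Theorem 3.1.** *Let $T>0$, and put $\pi_{\min}=\min_i\pi(i)$. For every path system,*

$$1+\lambda_n\ge\frac{q_*}{28\,b}\left(1-\frac{\pi_{\min}}{\pi(i_*)}\right).\tag{10}$$

*For every lowest system,*

$$1-\lambda_2\ge\frac{K}{28\,\theta}.\tag{11}$$

*In particular, (8) holds for lowest systems when $\pi(i_*)\ge2/n$.*

The proof rests on a bound for the effective resistance of a graph. We say that a graph with vertex set $V$ satisfies the *cut condition* if every $S\subset V$ is joined to $V\setminus S$ by at least $|S|\,|V\setminus S|/b$ edges.

**Lemma 3.1.** *Consider a simple graph on $V$ satisfying the cut condition. Let $f\le s$ on $A$ and $f\ge s'$ on $B$, where $s<s'$ and $A,B$ are non-empty subsets of $V$. Then*

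$$(s'-s)^2\le\frac{28\,b}{|V|}\,D_V(f).\tag{12}$$

*If moreover $|V|\ge2b$ and $|A|,|B|\ge r^2$ for an integer $r\ge1$, then*

$$(s'-s)^2\le\frac{32\,b}{r\,|V|}\,D_V(f).\tag{13}$$

We follow the level sets of a voltage, as do Benjamini and Kozma [3] and Alev *et al.* [2]. Their bounds involve vertex boundaries or degrees. To avoid these, we count the edges that a simple graph can have among a few consecutive vertices, in the spirit of the flow estimates of Even and Tarjan [5].

*Proof.* The graph is connected. Give each edge unit resistance, and let $R$ be the effective resistance between $A$ and $B$. By Dirichlet's principle, $(s'-s)^2\le R\,D_V(f)$, so it suffices to bound $R$.

Let $u$ be the voltage of the unit current, equal to $0$ on $A$ and to $R$ on $B$. Number the vertices so that $0=u_1\le\dots\le u_{|V|}=R$. Whenever $u_k<u_{k+1}$, the first $k$ vertices contain $A$ and avoid $B$. Hence

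$$\sum_{i\le k<j,\ i\sim j}(u_j-u_i)=1.\tag{14}$$

In particular, $u_{k+1}-u_k\le1$ for every $k$. Put

$$L=2b/|V|,\qquad M=\lceil L\rceil,\qquad\nu=\lfloor|V|/2\rfloor+1.$$

For $k<\nu$, at least $k/L$ edges leave the first $k$ vertices.

Let $l\ge1$ be an integer, and consider indices $p,p'$ such that

$$Ml(l+1)/2\le p<p'\le\min\{p+l+1,\nu\}.$$

Suppose that $\Delta=u_{p'}-u_p>0$. Choose $k\in[p,p')$ with $u_k\le u_p+\Delta/2<u_{k+1}$. At most $l$ indices lie strictly between $p$ and $p'$. As the graph is simple, at most $l^2/4$ of the edges in (14) have both ends among them. Every other edge in (14) contributes at least $\Delta/2$. Since $M\ge L$, the number of these other edges is at least

$$\frac pL-\frac{l^2}4\ge\frac ML\cdot\frac{l(l+2)}4.$$

Therefore $\Delta\le8L/(Ml(l+2))$.

The range of indices from $Ml(l+1)/2$ to $M(l+1)(l+2)/2$ consists of $M$ intervals of length $l+1$. So $u$ increases by at most $8L/(l(l+2))$ over the part of this range that does not exceed $\nu$. Summing over $l$, and treating the first $M-1$ increments separately, we get

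$$u_\nu\le M-1+8L\sum_{l\ge1}\frac1{l(l+2)}\le7L.$$

The same argument applied to $R-u$ gives $R-u_{|V|+1-\nu}\le7L$. As $|V|+1-\nu\le\nu$, we obtain $R\le14L$, which proves (12).

Under the additional assumptions, $M=1$ and $u_k=0$ for $k\le r(r+1)/2$. Only the ranges with $l\ge r$ contribute, so

$$u_\nu\le8L\sum_{l\ge r}\frac1{l(l+2)}\le\frac{8L}r.$$

By symmetry, $R\le16L/r$. This proves (13). ∎

We apply the lemma to the *valleys* of the landscape. Define

$$w(x)=\exp(-H_{xi_*}/T),\qquad V_t=\{x:w(x)\ge t\},\quad0<t\le1.$$

Every valley contains $i_*$. By (4),

$$w(x)\le Z\pi(x)\le\theta\,w(x).\tag{15}$$

For $e=\{x,y\}$, put $w(e)=w(x)\wedge w(y)$. Then (3) and (15) give $a(e)\ge\kappa w(e)/Z$, and hence

$$D_w(f):=\sum_ew(e)|\nabla_ef|^2=\int_0^1D_{V_t}(f)\,\mathrm dt\le\frac Z\kappa\,\mathcal E(f).\tag{16}$$

Writing a minimum as an integral over level sets is a familiar device for Metropolis operators; see for example [13].

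**Lemma 3.2.** *For any path system, the graph on $E$ satisfies the cut condition. For a lowest system, so does the graph induced on each valley.*

*Proof.* Each of the $|S|\,|E\setminus S|$ paths from $S$ to its complement uses an edge of the cut, and no edge is used more than $b$ times. This proves the first assertion.

For the second, it suffices to check that $\gamma_{xy}$ stays in $V_t$ when $x,y\in V_t$. Any vertex $z$ of this path satisfies $H_{zi_*}\le H_{xy}\vee H_{xi_*}\le H_{xi_*}\vee H_{yi_*}$, so $z\in V_t$. ∎

*Proof of Theorem 3.1.* Let $\Gamma$ be lowest. Apply (12) to the pairs $\{x,i_*\}$ and sum over $x\in V_t$. This gives

$$\sum_{x\in V_t}(f(x)-f(i_*))^2\le28\,b\,D_{V_t}(f).$$

Integrating in $t$ and using (15) and (16), we obtain

$$\operatorname{var}_\pi(f)\le\frac\theta Z\sum_xw(x)(f(x)-f(i_*))^2\le\frac{28\,b\,\theta}{\kappa}\,\mathcal E(f).$$

This proves (11).

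Now let $\Gamma$ be arbitrary. In $L^2(\pi)$, we have $\langle f,(I+P)f\rangle=2\|f\|^2-\mathcal E(f)$. Label each edge $\{x,y\}$ so that $\pi(x)\ge\pi(y)$. The upper bound in (3) and the identity $\sum_yq(x,y)=1$ yield

$$\langle f,(I+P)f\rangle\ge\sum_{\{x,y\}}q(x,y)\Big[\pi(y)(f(x)+f(y))^2+2(\pi(x)-\pi(y))f(x)^2\Big].$$

Let $g_t=|f|\,\mathbf 1_{\{\pi>t\}}$. The bracket is at least $\int_0^\infty(g_t(x)-g_t(y))^2\,\mathrm dt$. By (12), applied to $E$,

$$\langle f,(I+P)f\rangle\ge\frac{n\,q_*}{28\,b}\,\mathcal I,\qquad\mathcal I=\int_0^\infty(\max g_t-\min g_t)^2\,\mathrm dt.\tag{17}$$

Fix a state $x$, and write $X=|f(x)|$ and $Y=|f(i_*)|$. For $t<\pi_{\min}$, the oscillation of $g_t$ is at least $|X-Y|$. For $t\ge\pi_{\min}$, the function $g_t$ vanishes somewhere. Its oscillation is then at least $X$ if $t<\pi(x)$, and at least $Y$ if $t<\pi(i_*)$. Thus

$$\mathcal I\ge\pi_{\min}(X-Y)^2+(\pi(x)-\pi_{\min})X^2+(\pi(i_*)-\pi(x))Y^2.$$

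Minimizing over $Y$ and using $\pi_{\min}\le\pi(x)$, we find

$$\mathcal I\ge\left[\pi(x)-\pi_{\min}+\frac{\pi_{\min}(\pi(i_*)-\pi(x))}{\pi(i_*)}\right]X^2=\left(1-\frac{\pi_{\min}}{\pi(i_*)}\right)\pi(x)f(x)^2.$$

Averaging over the $n$ states and substituting in (17) proves (10). Finally, $\pi_{\min}\le1/n$, so (10) and (11) imply (8) when $\pi(i_*)\ge2/n$. ∎

### 3.2. The number of steps

**Theorem 3.2.** *For every lowest system and every $T>0$,*

$$t_*\le28\,(14+\log b)\,\frac\theta K.\tag{18}$$

**Corollary 3.1.** *If moreover $\pi(i_*)\ge2/n$, then $t_{\rm mix}\le252\,(15+\log b)\,\theta/K$.*

*Proof.* Let $(\varphi_k)$ be an orthonormal basis of eigenfunctions, and put

$$\chi(l)=\sum_{k\ge2}\lambda_k^l\,\varphi_k(i_*)^2=\frac{P^l(i_*,i_*)}{\pi(i_*)}-1\ge-1.$$

We use the standard relations $\sum_{l\ge0}\chi(l)=\mathrm E_\pi[\tau]$ and $4\|P^l(i_*,\cdot)-\pi\|_{TV}^2\le\chi(2l)$; see [1, Chapters 2 and 3].

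The sequence $\chi(2l)+\chi(2l+1)$ is non-negative and non-increasing, and its sum is at most $t_*$. It is therefore at most 1 at $l=\lfloor t_*\rfloor$, so $\chi(2l)\le2$ for this $l$. For $k\ge2/(1-\rho)$, it follows that $\chi(2l+2k)\le2\rho^{2k}<1/16$. The chain started at $i_*$ is then within $1/8$ of $\pi$.

Markov's inequality gives $\mathrm P_i(\tau>8t_*)\le1/8$. By the strong Markov property, $t_{\rm mix}\le9t_*+2/(1-\rho)+1$. Now apply (8) and (18). ∎

To prove Theorem 3.2, fix an initial state $i\ne i_*$. Let $G(x)$ be the expected number of visits to $x$ before time $\tau$, and put $v(x)=\kappa G(x)/(Z\pi(x))$. Then $v\ge0$, $v(i_*)=0$, and (15) gives

$$\mathrm E_i[\tau]\le\frac\theta\kappa\sum_xw(x)v(x).\tag{19}$$

By reversibility, $\sum_ya(x,y)(v(x)-v(y))=(\kappa/Z)\mathbf 1_{\{x=i\}}$ for $x\ne i_*$. Sum this over a set $S\not\ni i_*$ such that $\min_Sv\ge\max_{E\setminus S}v$. The edges inside $S$ cancel, and the remaining terms are non-negative. Writing $\partial S$ for the set of edges leaving $S$, we obtain

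$$\sum_{e\in\partial S}w(e)|\nabla_ev|\le1.\tag{20}$$

Let $V(x)=V_{w(x)}$ be the smallest valley containing $x$, and let $n(x)=|V(x)|$. Put

$$W(x)=\int_0^{w(x)}|V_t|\,\mathrm dt=\sum_yw(x)\wedge w(y)\ge n(x)\,w(x).\tag{21}$$

**Lemma 3.3.** *For every $x$, we have $v(x)W(x)\le28b$. Suppose further that $n(x)\ge2b$, and that $V(x)$ contains $r^2$ states where $v\le s$ and $r^2$ states where $v\ge s'$, with $0\le s<s'$ and $r\ge1$ an integer. Then $(s'-s)W(x)\le32b/r$.*

*Proof.* For $0\le s<s'$, let $g=(v\vee s)\wedge s'$. By (20),

$$D_w(g)\le\sum_ew(e)|\nabla_ev|\,|\nabla_eg|=\int_s^{s'}\sum_{e\in\partial\{v>z\}}w(e)|\nabla_ev|\,\mathrm dz\le s'-s.$$

Under the assumptions of the second assertion, (13) applies in every valley $V_t$ with $t\le w(x)$. Integration in $t$ gives $D_w(g)\ge r(s'-s)^2W(x)/(32b)$, as required.

For the first assertion, we may assume that $v(x)>0$. Take $s=0$ and $s'=v(x)$, and use (12) with the states $i_*$ and $x$. ∎

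*Proof of Theorem 3.2.* We bound the sum in (19). List the states by decreasing $w$, beginning with $i_*$. The $k$th state satisfies $n(x)\ge k$. Lemma 3.3 and (21) give $w(x)v(x)\le28b/n(x)$, and so

$$\sum_{n(x)\le8b}w(x)v(x)\le28\,b\sum_{k=2}^{8b}\frac1k\le28\,b\log(8b).\tag{22}$$

It remains to show that all other states contribute $O(b)$, however many there are. For $l\ge1$, put

$$U_l=\{x:n(x)\le8\cdot4^lb\},\qquad C_l=\{x\in U_l:n(x)>2\cdot4^lb\}.$$

Then $|U_l|\le8\cdot4^lb$, and the blocks $C_l$ partition the remaining states.

By the cut condition, each $x\in C_l$ has at least $(n(x)-1)/b\ge2\cdot4^l$ neighbours in $V(x)$, and $V(x)\subset U_l$. Choose $\mu(x)\ge0$ so that at least $4^l$ of these neighbours have $v\le\mu(x)$, and at least $4^l$ have $v\ge\mu(x)$. We estimate $(v-\mu)^+$ and $\mu$ separately.

*The excess over $\mu$.* Order $E$ by increasing $v$, with $i_*$ first. For $x\in U_l$, let $\sigma(x)$ be its rank within $U_l$. Apply (20) to each final segment of $E$ that begins at a state of $U_l\setminus\{i_*\}$, and add the inequalities. This gives

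$$\sum_{e\subset U_l}w(e)\,|\nabla_ev|\,|\nabla_e\sigma|\le8\cdot4^lb.\tag{23}$$

Let $x\in C_l$ satisfy $v(x)>\mu(x)$. Consider $4^l$ edges from $x$ to neighbours in $V(x)$ where $v\le\mu(x)$. Each has $w(e)=w(x)$ and $|\nabla_ev|\ge v(x)-\mu(x)$. Their values of $|\nabla_e\sigma|$ are distinct positive integers, whose sum is at least $16^l/2$. No edge is counted for two states, since $x$ is its endpoint with the larger value of $v$. Hence (23) yields

$$\sum_{l\ge1}\sum_{x\in C_l}w(x)(v(x)-\mu(x))^+\le\sum_{l\ge1}\frac{16b}{4^l}\le6b.\tag{24}$$

*The values of $\mu$.* Let $C_{l_1},C_{l_2},\dots$ be the non-empty blocks, in order, so that $l_j\ge j$. Put $s_0=0$, and let $s_j$ be the maximum of $\mu$ on the first $j$ of them.

Let $x\in C_{l_j}$. Then $V(x)$ contains $4^{j-1}$ states where $v\le s_{j-1}$. Indeed, take $i_*$ if $j=1$, and neighbours of a state of $C_{l_{j-1}}$ otherwise. It also contains $4^{j-1}$ states where $v\ge\mu(x)$. Lemma 3.3, with $r=2^{j-1}$, gives

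$$(\mu(x)-s_{j-1})^+\,W(x)\le\varepsilon_j:=64\,b\,2^{-j}.\tag{25}$$

We draw two consequences from (25). First, by (21),

$$\sum_{x\in C_{l_j}}w(x)(\mu(x)-s_{j-1})^+\le\varepsilon_j\sum_{x\in C_{l_j}}\frac1{n(x)}\le4\varepsilon_j.$$

Second, $W(x)$ is at least the total $w$-weight of the later blocks. Choosing $x$ to maximize $\mu$ on $C_{l_j}$, we get

$$(s_j-s_{j-1})\sum_{l>l_j}\sum_{y\in C_l}w(y)\le\varepsilon_j.$$

On $C_{l_j}$, we have $\mu\le(\mu-s_{j-1})^++\sum_{k<j}(s_k-s_{k-1})$. Therefore

$$\sum_{l\ge1}\sum_{x\in C_l}w(x)\mu(x)\le5\sum_{j\ge1}\varepsilon_j=320\,b.\tag{26}$$

The sum of the bounds (22), (24) and (26) is at most $28b(14+\log b)$. Together with (19), this proves (18). ∎

### 3.3. Admissible paths

An admissible path between two states of a valley may leave that valley, so the second part of Lemma 3.2 is no longer available. The following estimate takes the place of (11) and (18).

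**Theorem 3.3.** *For every admissible system and every $T>0$,*

$$\max\left\{\frac1{1-\lambda_2},\,t_*\right\}\le(n-1)\,\frac\theta K\le\frac\theta{K^2}.\tag{27}$$

The eigenvalue part also follows from (6), since $\gamma_\Gamma\le n-1$. The proof below treats both quantities together.

*Proof.* Let $R$ denote effective resistance for the conductances $a(e)$, and put $\Sigma=\sum_x\pi(x)R(x,i_*)$. Dirichlet's principle gives $\operatorname{var}_\pi(f)\le\Sigma\,\mathcal E(f)$. From any initial state, the expected number of visits to $x$ before $\tau$ is at most $\pi(x)R(x,i_*)$. Thus both quantities on the left of (27) are at most $\Sigma$.

Admissibility implies that $\pi(x)\le\theta a(e)/\kappa$ for each $e\in\gamma_{xi_*}$. The triangle inequality for $R$ and Foster's identity $\sum_ea(e)R(e)=n-1$ give

$$\Sigma\le\sum_eR(e)\sum_{x:\,e\in\gamma_{xi_*}}\pi(x)\le\frac{b\,\theta}\kappa\,(n-1).$$

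Finally, the $n-1$ paths to $i_*$ arrive through at most $1/q_*$ edges. Hence $n-1\le b/q_*\le1/K$. ∎

## 4. Extremal landscapes

In all the examples, $Q$ is symmetric, irreducible and aperiodic, with zero diagonal, as required in [6]. The temperature is arbitrary, and $m$ stands for $T\log\theta$. Equation (4) shows in each case that this is indeed the least total elevation gain.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $b\ge1600$, $0<\kappa\le1/8$, $\theta\ge1$ and $3/4\le\alpha<1$. Among the dynamics with these values of $\kappa$ and $\theta$, with $\pi(i_*)\ge\alpha$, and with a lowest system satisfying $b_\Gamma\le b$,*

(i) *there is one for which $1/(1-\lambda_2)\ge c\,b\,\theta/\kappa$;*

(ii) *there is one for which $\min\{t_*,t_{\rm mix}\}\ge c\,b\,(\log b)\,\theta/\kappa$.*

*Proof of* (i). Let $r$ be the largest integer such that $2r(4r+1)\le b$. Then $b\le18r(r+1)$. Take a cycle of $4r+1$ states, with $q=1/2$ on its edges and $F\equiv2\kappa$. Every path system has $b_\Gamma\le\binom{4r+1}2\le b$.

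Going around the cycle from $i_*$, place $r$ states of energy $h+m$, then a well of $2r$ states of energy $h$, then $r$ states of energy $h+m$. For large $h$, we have $\pi(i_*)\ge\alpha$.

Let $f$ equal 0 at $i_*$ and 1 on the well, and be linear on the two arcs between them. With $\omega=\mathrm e^{-h/T}/Z$,

$$\mathcal E(f)=\frac{2\kappa\omega}{(r+1)\theta},\qquad\operatorname{var}_\pi(f)\ge2r\alpha\omega.$$

Hence $1/(1-\lambda_2)\ge\alpha r(r+1)\theta/\kappa\ge b\theta/(24\kappa)$. ∎

The second example is a succession of traps, each of which the chain must cross. High-energy bypasses keep the congestion small, but the chain is unlikely to enter them.

*Proof of* (ii). Let $J$ be the largest even integer such that $200J^3\le b$. Then $J\ge2$ and $b\le1600J^3$. For $1\le j\le J$, put $\ell_j=\lfloor\sqrt{J/j}\rfloor$, so that

$$\tfrac12\sqrt{J/j}\le\ell_j\le\sqrt{J/j},\qquad\sum_{k\le j}\ell_k\le2\sqrt{Jj}.\tag{28}$$

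*The landscape.* Let $A_j$ be a path of $J\ell_j$ vertices, and $B_j$ a path of $J$ vertices. Join $i_*,A_1,\dots,A_J$ end to end, in this order. For a parameter $h>m$, give energy $2jh+m$ to the first half of $A_j$, energy $2jh$ to its second half, and energy $(2j+1)h$ to $B_j$. The energies then increase from each of the *pieces* $A_1,B_1,A_2,B_2,\dots$ to the next. We call $A_j\cup B_j$ the $j$th *layer*.

Divide each piece into *cells* of $J$ consecutive vertices. By (28), there are at most $3J$ cells, containing at most $3J^2$ vertices. For each $j$, and each cell in a piece earlier than $B_j$, add a *link* from the $j$th vertex of that cell to a vertex of $B_j$. Distribute these links so that no vertex of $B_j$ receives more than three. The resulting graph is simple, and its degrees are at most 6.

*The paths.* Route the pairs containing $i_*$ along any lowest paths. Join two vertices of the same piece along that piece. If $x$ lies in a later piece than $y$, proceed as follows, erasing any loops.

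- If $x\in B_j$, follow $B_j$, take the link to the cell of $y$, and follow that cell to $y$.
- If $x\in A_j$, descend $A_j$ into the last cell of $A_{j-1}$, and take the link from that cell to $B_{j-1}$. Then continue as for a starting point in $B_{j-1}$.

These paths are lowest. For the second rule, note that a path can leave $A_j$ only through its first vertex or into a later piece.

By (28), the number of pairs whose later vertex lies in layer $j$ is at most

$$2J\sqrt{J/j}\cdot4J\sqrt{Jj}=8J^3.$$

Assign each edge to the layer of its later endpoint. Apart from its final stretch in the cell of $y$, the path of such a pair uses only edges of layers $j$ and $j-1$. These portions put at most $16J^3$ paths on any edge. Final stretches add at most $3J^3$, and paths to $i_*$ add at most $3J^2$. Each edge thus carries at most $21J^3$ paths.

*The proposal.* Put $q=1/8$ on all the edges constructed so far. To make $Q$ stochastic, attach to each vertex $x$, of degree $d(x)$, a triangle $x,x',x''$ with

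$$q(x,x')=q(x,x'')=\tfrac12\big(1-d(x)/8\big),\qquad q(x',x'')=1-q(x,x').$$

Give the new vertices energy $(2J+2)h$. We have $q_*=1/8$, and we take $F\equiv8\kappa$.

Extend the old paths by the edges $\{x,x'\}$ and $\{x,x''\}$, and join vertices of the same triangle directly. The resulting system is lowest. The load of an old edge is multiplied by at most 9, and a new edge carries at most $3(3J^2+1)$ paths. Thus $b_\Gamma\le200J^3\le b$.

*The hitting time.* Let $h\to\infty$. Then $\pi(i_*)\to1$, and the probability of a move to a later piece, or to a new vertex, tends to zero. Started at the last vertex of $A_J$, the limiting chain crosses $A_J,\dots,A_1$ in turn.

On $A_j$ it is a birth-and-death chain, with vertex weights $1/\theta$ on the first half and 1 on the second. The conductance of an edge is $\kappa$ times the smaller weight of its endpoints. The mean time to cross an edge towards $i_*$ equals the weight of the part of $A_j$ behind that edge, divided by its conductance.

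There are $J\ell_j/2$ edges inside $A_j$ with an endpoint in the first half, and each takes mean time at least $J\ell_j\theta/(2\kappa)$. By (28), the limiting mean hitting time is at least

$$\sum_{j=1}^J\frac{J^2\ell_j^2\,\theta}{4\kappa}\ge\frac{J^3\theta}{16\kappa}\sum_{j=1}^J\frac1j>\frac{J^3(\log J)\,\theta}{16\kappa}.\tag{29}$$

Each term of $\mathrm E[\tau]=\sum_{k\ge0}\mathrm P(\tau>k)$ is continuous in the transition probabilities. By Fatou's lemma, $t_*$ exceeds the last expression in (29) for large finite $h$. Since $b\le1600J^3$ and $\log b\le14\log J$, this is the required order.

Finally, $\pi(i_*)\ge3/4$ implies that $\mathrm P_i(\tau\le t_{\rm mix})\ge1/2$ for every $i$. Hence $t_*\le2t_{\rm mix}$. ∎

The last example shows that (8) fails for general admissible systems, whatever the constant.

**Theorem 4.2.** *Let $r\ge3$ be an integer, $\theta\ge r^5$ and $3/4\le\alpha<1$. There are a standard Metropolis chain ($F\equiv1$) with this value of $\theta$ and $\pi(i_*)\ge\alpha$, and an admissible system, such that*

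$$\kappa=\frac1{2r+1},\qquad r-1\le b_\Gamma\le7r,\qquad1-\lambda_2\le1300\,\frac{K^2}\theta.\tag{30}$$

*Proof.* Take states $x_{u,v}$ and $y_{u,v}$, with $u,v\in\mathbb Z/r\mathbb Z$. Join $x_{u,v}$ to $y_{u',v'}$ when $u=u'$ or $v=v'$. In addition, arrange the $x$-states in a cycle and the $y$-states in another. The graph is regular of degree $2r+1$ and contains triangles. Put $q=1/(2r+1)$ on its edges.

On the first cycle, choose $i_*$ and a well of $r$ consecutive states, so that each of the two arcs between them has at least $(r^2-r)/2$ edges. Give energy $h$ to the well, $h+m$ to the interior of the arcs, and $h+2m$ to all $y$-states. Take $h\ge m$ large enough that $\pi(i_*)\ge\alpha$.

Join $i_*$ to the $r$ states of the well along the first cycle. These paths are admissible. Every other pair satisfies $H(i)+H(j)\ge h+m$, so any path joining it is admissible. Orient each such pair and use one of the following routes, erasing loops:

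$$x_{u,v}\to y_{u,v'}\to x_{u',v'},\qquad y_{u,v}\to x_{u,v'}\to y_{u',v'},$$
$$x_{u,v}\to y_{u,v'}\to x_{u'+v,v'}\to y_{u',v'}.$$

Specifying the edge used in any one of these seven steps leaves at most $r$ possibilities for $(u,v,u',v')$. Hence $b_\Gamma\le7r$. Counting the paths to $i_*$ gives $b_\Gamma\ge(2r^2-1)/(2r+1)\ge r-1$.

Let $f$ equal 0 at $i_*$ and on the $y$-states, equal 1 on the well, and be linear on the arcs. At most $2r^3$ edges join the two cycles. With $\omega=\mathrm e^{-h/T}/Z$,

$$\mathcal E(f)\le\kappa\omega\left(\frac4{(r^2-r)\theta}+\frac{2r^3}{\theta^2}\right)\le\frac{8\kappa\omega}{r^2\theta},\qquad\operatorname{var}_\pi(f)\ge\alpha r\omega.$$

Thus $1-\lambda_2\le8\kappa/(\alpha r^3\theta)$. Since $K^2\ge\kappa/(49r^2(2r+1))\ge\kappa/(115r^3)$, we obtain (30). ∎

## 5. Discussion

The cycle in Theorem 4.1(i) separates the three spectral estimates. Fix $\kappa$ and the confidence level, and take any lowest system. The bound (7) gives a relaxation time of order at most $n^4\theta^2$, and (6) gives $n^3\theta$ for the second eigenvalue. The bound (8) gives the true order $n^2\theta$.

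At the other extreme, consider the standard Metropolis chain with uniform proposals on the complete graph. There $b_\Gamma=1$, $m=0$ and $\kappa=1/(n-1)$. At a fixed confidence level, (8) and (9) give the correct order $n$, while (7) gives $n^2$.

The proofs of Theorems 3.1 and 3.2 use the paths only through Lemma 3.2. Consequently, $b_\Gamma$ may be replaced there by the least positive integer $b$ for which all valleys satisfy the cut condition. In this form, (11) is a Cheeger inequality that is linear in the isoperimetric constant of the valleys, measured by counting edges and vertices.

Simplicity of the graph is essential in Lemma 3.1. A path on $N$ vertices, with $\min\{k,N-k\}$ parallel edges between $k$ and $k+1$, satisfies the cut condition with $b$ of order $N$. Yet its end-to-end resistance has order $\log N$. A logarithm of this kind appears in the isoperimetric bound on commute times of general reversible chains [1, Chapter 4].

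The requirement $\pi(i_*)\ge2/n$ serves only to keep the last factor of (10) above $1/2$. It settles, for these dynamics, the question of lower confidence levels raised in [6]. Some condition is needed for general $Q$: if the graph is bipartite and $F\equiv1$, then $\lambda_n\to-1$ as $T\to\infty$.

Optimality has been proved in the worst case, and the numerical constants have not been optimized. For a given landscape with short paths, namely when $\gamma_\Gamma<28Z$, the classical estimate (6) remains better than (11) for the second eigenvalue.
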